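# Block-based Spectrum Access with Switching Cost: A Short Proof of Logarithmic Regret When the Best Channels Are Not Tied

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Iellamo and Coupechoux proposed a block-based policy by which $M$ secondary users share $N$ channels of unknown availability, and stated that its regret, channel switching cost included, is logarithmic in time. We give a short proof of this theorem that uses no outside result except Hoeffding's inequality. Rounding the users' indices to the true availabilities gives a pathwise bound on the switches not caused by a collision, and that bound in turn controls the collisions. The proof covers the synchronous and asynchronous versions and yields an explicit finite-time bound. We assume that none of the $M$ best channels is tied with another channel and that collisions on them can be detected. The original statement omits these conditions, and we show by examples that it fails without them.**

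## I. Introduction

In a cognitive radio network, secondary users (SUs) transmit on licensed channels while the primary users are silent. The SUs do not know how often each channel is idle and cannot talk to each other. They lose reward by using poor channels, by colliding and by retuning their radios.

With one SU this is a multi-armed bandit problem. Lai and Robbins [1] obtained logarithmic regret, Auer *et al.* [2] did so with a simple index, and Agrawal *et al.* [3] handled switching costs by grouping slots into blocks. For several SUs, Anandkumar *et al.* [4], [5] introduced the policy $\rho^{RAND}$, in which an SU holds a rank $r$, uses the channel with the $r$th largest index, and redraws $r$ after a collision. Later policies change the selection rule to learn the $r$th best channel [6], or dispense with ranks [7]. See [8] for a survey.

Chen, Iellamo and Coupechoux [9] combined blocks and random ranks in the block-based channel access policy (BCA). Their main theorem says that BCA has logarithmic regret. Its proof refers the three essential estimates to [3] and [4], which concern other policies. The collision analysis, as detailed in [5], bounds the number of slots in which some SU orders its best channels wrongly, and studies an absorbing Markov chain in the remaining slots. This route meets a real obstacle: an SU can keep a wrong order forever (Section IV-B).

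In this paper we prove the theorem of [9] directly, assuming that the $M$ best channels are untied and that collisions on them are detectable. The proof rests on two observations.

- After rounding to the true availabilities, each index of an SU changes only $O(\log n)$ times in $n$ slots once the confidence intervals hold. This limits the SU's voluntary switches, whatever ranks it draws.
- Whatever an SU believes, its $M$ ranks point to $M$ different channels. Colliding SUs therefore separate with probability bounded below, and only a voluntary switch can bring two SUs together again.

We need no block allocation theorem, no Markov chain and no count of wrong orderings.

The confidence estimates we use are those of [2], and working after their last failure is a standard device. Charging runs of collisions to the events that start them goes back to [4], [5]. Closest to our use of that idea is the analysis of the MCTopM policy by Besson and Kaufmann [7], who charge collisions to switches caused by changes in the indices. We have not found the rounding argument in earlier work.

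Section II sets out the model. Section III recalls BCA and contains the proof. Section IV gives the examples, and Section V concludes.

## II. System Model and Problem Formulation

There are $N$ channels and $M\le N$ SUs. Channel $i$ is idle with probability $\mu_i$, independently across channels and slots. We number the channels so that $\mu_1\ge\dots\ge\mu_N$ and write $[M]=\{1,\dots,M\}$. In each slot every SU chooses one channel and then observes whether it is idle. It earns 1 if the channel is idle and no other SU chose it. Each change of channel costs $c\ge0$.

Let $O_t$ be the set of channels chosen by exactly one SU in slot $t$, and let $S(n)$ be the total number of switches in the first $n$ slots. The regret of [9] is

$$
R(n)=\mathbb E\sum_{t=1}^n\Big(\sum_{m=1}^M\mu_m-\sum_{i\in O_t}\mu_i\Big)+c\,\mathbb E[S(n)].
$$

Collision feedback can be read in two ways, and we cover both. If SUs that share a channel are always notified, put $p=1$. If they are notified only when that channel is idle, put $p=\mu_M$. An SU alone on its channel is never notified. We assume

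$$
\mu_1>\dots>\mu_M,\qquad \mu_M>\mu_{M+1}\ \text{ if } M<N,\qquad p>0. \tag{A}
$$

Ties among channels $M+1,\dots,N$ are allowed. The last clause follows from the others unless $M=N$ and $\mu_N=0$. Condition (A) is weaker than the standing assumption of [5], that all $\mu_i$ are distinct and lie in $(0,1)$. It is not written in [9], but Section IV-A shows that the theorem becomes false if any one of its three clauses is deleted.

Define the gap

$$
\Delta=\min\{\mu_m-\mu_{m+1}: m\le M,\ m<N\},
$$

with $\Delta=1$ if $N=1$. Logarithms are natural.

## III. Block-based Channel Access Policy

### A. Description of the Policy

"Time $t$" means the end of slot $t$. Let $T_{i,j}(t)$ be the number of slots that SU $j$ has spent on channel $i$ by time $t$, and let $\overline X_{i,j}(t)$ be the fraction of them in which the channel was idle. The index of the channel is

$$
g_{i,j}(t)=\overline X_{i,j}(t)+\sqrt{\frac{2\log t}{T_{i,j}(t)}}.
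$$

Each SU has a fixed partition of the slots into blocks and runs the following algorithm.

> **Algorithm 1** (BCA at SU $j$)
>
> Sense each channel once in slots $1,\dots,N$, and set the rank $r=1$. Then, at each time $t\ge N$:
>
> 1. Sort the channels by decreasing $g_{i,j}(t)$, breaking ties by any rule.
> 2. If $t>N$ and a collision was notified in slot $t$, redraw $r$ uniformly from $[M]$, independently of everything else.
> 3. If $t=N$, or $r$ was just redrawn, or slot $t+1$ opens a block, use the $r$th channel of the list in slot $t+1$. Otherwise stay on the current channel.

We call a choice from the list in step 3 a *decision*. Let $b=b(n)$ be the greatest length of a block, of any SU, that meets the first $n$ slots. A decision at a time $t<n$ stays in force for at most $b$ slots. This is the only property of the blocks that we use.

In [9], the $f$th frame consists of blocks of length $f$ and has length $\lfloor(2^{f^2}-2^{(f-1)^2})/f\rfloor=2^{\Theta(f^2)}$. Hence $b(n)=O(\sqrt{\log n})$, both when the SUs share this schedule (the synchronous version) and when each shifts it by its own fixed offset (the asynchronous version).

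### B. Regret Analysis

Assume (A) and fix a horizon $n>N$. A switch at time $t\ge N$ is *voluntary* if the SU did not redraw its rank at that time. A slot $t>N$ is *crowded* if all SUs are on channels in $[M]$ and at least two share a channel. Define:

- $W$: the number of slots in $(N,n]$ in which some SU is outside $[M]$;
- $Y$: the number of crowded slots in $(N,n]$;
- $Z$: the number of voluntary switches, by all SUs, at times in $[N,n)$.

**Theorem 1.** *The regret of BCA satisfies*

$$
R(n)\le(1+c)M\big(N+\mathbb E[W]+\mathbb E[Y]\big)+c\,\mathbb E[Z].
$$

*Proof:* Apart from the first $N$ slots and those counted by $W$ and $Y$, the SUs occupy channels $1,\dots,M$, one each. Such a slot loses no reward and causes no redraw. Each of the other $N+W+Y$ slots loses at most $M$ and is followed by at most $M$ switches. Every remaining switch is voluntary. ∎

We first confine the estimation errors to an initial period. Let $\tau$ be the least integer $\tau\ge N$ such that

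$$
|\overline X_{i,j}(t)-\mu_i|\le\sqrt{\frac{2\log t}{T_{i,j}(t)}}\qquad\text{for all } i,j \text{ and all } t\ge\tau, \tag{1}
$$

with $\tau=\infty$ if there is none. We use $\tau$ only in pathwise bounds and never condition on it.

**Lemma 1.** $\mathbb E[\tau]\le5MN$.

*Proof:* A channel is chosen before its state is revealed. So the successive observations of channel $i$ by SU $j$, continued by independent draws if there are finitely many, are i.i.d. with mean $\mu_i$. Hoeffding's inequality [10] says that the average of $s$ i.i.d. variables in $[0,1]$ differs from its mean by more than $x$ with probability at most $2e^{-2sx^2}$. For $x=\sqrt{2\log t/s}$ this bound is $2t^{-4}$.

Let $F_t$ be the event that the inequality in (1) fails at time $t$ for some $i,j$. A union bound over $i$, $j$ and $s\le t$ gives $\mathbb P(F_t)\le2MNt^{-3}$. Since $\tau\le N+\sum_{t\ge N}t\,1_{F_t}$, we obtain $\mathbb E[\tau]\le N+2MN\pi^2/6\le5MN$. ∎

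Now fix one SU and drop its subscript $j$. Put

$$
L=\big\lfloor 8\Delta^{-2}\log n\big\rfloor+1,
$$

and call channel $i$ *saturated* at time $t$ if $T_i(t)\ge L$. For $\tau\le t\le n$, (1) gives

$$
g_i(t)\ge\mu_i\ \text{ for every } i,\qquad g_i(t)<\mu_i+\Delta\ \text{ for saturated } i. \tag{2}
$$

Round each index to its *level*

$$
\ell_i(t)=1+\#\{m\in[M]:\mu_m>g_i(t)\}\in\{1,\dots,M+1\}.
$$

Let $\ell_{(r)}(t)$ be the $r$th smallest of the $N$ levels, counted with multiplicity. Levels serve only the analysis; the SU does not know them.

**Lemma 2.** *Let $\tau\le t\le n$. Every saturated channel $i$ has level $\ell_i(t)=\min(i,M+1)$. If a decision at time $t$ with rank $r$ selects a saturated channel $i$, then $i=\ell_{(r)}(t)\le M$.*

*Proof:* By (2), only values $m<i$ can be counted in $\ell_i(t)$, so $\ell_i(t)\le i$ for every channel. If $i$ is saturated, then every $m\in[M]$ with $m<i$ is counted, because $\mu_m\ge\mu_i+\Delta>g_i(t)$. This proves the first claim.

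The level is a nonincreasing function of the index, so the selected channel has level $\ell_{(r)}(t)$. Channels $1,\dots,r$ all have level at most $r$, so $\ell_{(r)}(t)\le r\le M$. Thus $\min(i,M+1)=\ell_{(r)}(t)\le M$, which is the second claim. ∎

**Lemma 3.** *On every sample path,*

$$
W\le MN(\tau+L+b),\qquad Z\le M\big(\tau+(M+3)NL\big).
$$

*Proof:* Let $i>M$. If no decision before time $n$ selects $i$, then $T_i(n)=1$. Otherwise let $t<n$ be the last one that does. By Lemma 2, either $t<\tau$ or $T_i(t)<L$. Hence $T_i(n)\le T_i(t)+b\le\tau+L+b$. Summing over channels and SUs bounds $W$.

Next we count the changes of a level $\ell_i$ during $[\tau,n]$. While $T_i$ keeps a given value, the sample mean is frozen and $g_i$ increases. So $\ell_i$ can only decrease, which it does at most $M$ times. It may change once more when $T_i$ moves to its next value. From the moment $T_i\ge L$, it is constant by Lemma 2. The SU's $N$ levels therefore change at most $(M+1)NL$ times in total.

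Also, at most $NL$ of the SU's decisions select an unsaturated channel, since each of them increases a count that is below $L$.

Set aside the SU's decisions before time $\tau$ and its first decision from time $\tau$ on. There are at most $\tau-N+1\le\tau$ of these. Any other voluntary switch, at a time $t<n$, has a preceding decision at a time $s\ge\tau$. The two decisions use the same rank $r$ and select different channels. By Lemma 2, one of the following holds:

- one of the two decisions selects an unsaturated channel;
- $\ell_{(r)}(s)\ne\ell_{(r)}(t)$, so some level changes between $s$ and $t$.

A decision belongs to at most two consecutive pairs $(s,t)$, and a level change falls within at most one. The SU thus makes at most $\tau+2NL+(M+1)NL$ voluntary switches. Summing over SUs bounds $Z$. ∎

Lemma 3 holds whatever collisions occur, so we can use it to bound them.

**Lemma 4.** *Let $q=p^{M/2}M!/M^M$. Then $q\,\mathbb E[Y]\le1+\mathbb E[Z]$.*

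*Proof:* Consider a crowded slot $t$, and let $K$ be the set of SUs that share their channel, with $k=|K|$. Call the slot *cleared* if every SU in $K$ is notified and the channels they choose for slot $t+1$ differ from one another and from the slot-$t$ channels of the other SUs.

Condition on the history up to and including the channel choices for slot $t$. There are at most $M/2$ shared channels, all in $[M]$, so all of $K$ is notified with probability at least $p^{M/2}$. Given this and the sorted lists at time $t$, each SU in $K$ chooses independently and uniformly among $M$ distinct channels. Reveal these choices one by one. The first must avoid $M-k$ channels, the second $M-k+1$, and so on. All succeed with probability at least

$$
\frac kM\cdot\frac{k-1}M\cdots\frac1M\ \ge\ \frac{M!}{M^M}.
$$

A crowded slot is therefore cleared with conditional probability at least $q$. Summing over $t$, the expected number of cleared slots in $(N,n]$ is at least $q\,\mathbb E[Y]$.

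After a cleared slot, the SUs are on distinct channels, and so redraw nothing, until one of them switches voluntarily. Hence between any two cleared slots $t<t'$ there is a voluntary switch at a time in $[t,t')$. The number of cleared slots in $(N,n]$ is thus at most $1+Z$. ∎

The main theorem of [9] now follows.

**Theorem 2.** *Under (A), for any block partitions, any $c\ge0$ and every $n>N$,*

$$
R(n)\le(1+c)M^2N\Big(\frac{20ML}{q}+b(n)+6MN\Big).
$$

*In particular, under (A), both synchronous and asynchronous BCA have regret $O(\log n)$.*

*Proof:* Lemmas 1 and 3 give

$$
\mathbb E[W]\le MN(5MN+L+b),\qquad \mathbb E[Z]\le9M^2NL.
$$

Lemma 4 then gives $\mathbb E[Y]\le10M^2NL/q$. Substituting in Theorem 1 and using $q\le1$ yields the stated bound. Finally, $L=O(\log n)$, the constant $q>0$ does not depend on $n$, and $b(n)=O(\sqrt{\log n})$ for the schedule of [9]. ∎

### C. Discussion

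Under (A), Theorem 2 gives logarithmic regret for any schedule with $b(n)=O(\log n)$. Blocks of length one give $\rho^{RAND}$, which therefore has logarithmic regret even when its switches are charged. Longer blocks may help in practice, as the simulations of [9] indicate, but the logarithmic order does not depend on them.

We have not optimized the constant. The factor $1/q\le(e/\sqrt p)^M$ is exponential in $M$, as is the factor $\binom{2M-1}{M}$ in the collision analysis of [5]. The proof in [9] also asserts that switches at block boundaries cost only $o(\log n)$. The theorem does not need that assertion, and we do not prove it.

## IV. Analysis of Examples

### A. Failure without Condition (A)

Take $N=2$, $c>0$ and the synchronous schedule of [9].

*A tie between channels $M$ and $M+1$.* Let $M=1$ and $\mu_1=\mu_2=1$. Every decision selects a least-sensed channel, so $T_1-T_2$ stays in $[-b,b]$. The SU cannot remain on one channel for more than $2b$ consecutive slots. Hence

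$$
R(n)\ge c\Big(\frac n{2b}-1\Big)=\Omega\Big(\frac n{\sqrt{\log n}}\Big).
$$

*A tie among the $M$ best channels.* Add a second SU that exchanges the roles of the two channels in its initial sweep and in its tie-breaking rule, both of which [9] leaves open. By induction it is always on the channel that the first SU is not using. No collision occurs, both ranks stay at 1, and the same lower bound holds.

*Undetectable collisions.* Let $M=2$ and $(\mu_1,\mu_2)=(1,0)$, with notification only on idle channels. Both SUs choose channel 1 in slot 3 and collide. With probability $1/4$ both draw rank 2, which selects channel 2 because $\sqrt{2\log3}<1+\sqrt{\log3}$. From then on $T_2\ge T_1$, so $g_2<g_1$, and no collision is ever notified. Both SUs stay on channel 2, and $R(n)\ge(n-3)/4$.

### B. A Wrong Order Can Last Forever

Let $M=N=2$ and $1>\mu_1>\mu_2>0$, with blocks of length one and ties resolved in favor of channel 1. With positive probability, all of the following occur:

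- both channels are idle in slots $1,\dots,7$;
- in slots $3,\dots,7$ the two SUs use the channel pairs $(1,1),(1,2),(1,1),(2,2),(2,2)$;
- both SUs then draw rank 2.

Indeed, the choices in slots 3 and 5 are dictated by the algorithm, and the others follow a redraw.

At time 7, SU $j$ has four samples of channel $j$ and three of the other channel, all idle. The other channel has sample mean 1 and fewer samples, so its index remains strictly larger as long as SU $j$ stays on channel $j$. With rank 2, SU $j$ therefore stays there forever.

No further regret is incurred, yet SU 1 always ranks channel 2 above channel 1. The expected number of wrongly ordered slots is thus linear in $n$, contrary to the logarithmic bound in [5, Lemma 3]. The logarithmic regret bound of [5] is nevertheless correct, by Theorem 2 with $b=1$ and $c=0$.

## V. Conclusion

We have proved that BCA has logarithmic regret, switching cost included, when the $M$ best channels are untied and collisions on them are detectable. The proof bounds voluntary switches by counting changes of rounded indices, and bounds collisions by voluntary switches. None of the clauses of (A) can be dropped in general. We have not determined which individual instances with ties still have logarithmic regret.
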